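# On the Limits of Positive Edge Dependence in Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a graph generative model escape the limitations of edge independence by letting edges encourage one another, as in triadic closure? We study *attractive* models, in which adding an edge never lowers the conditional odds of another. They include all edge independent models and all exponential random graph models with nonnegative interactions. We prove that the triangle bound of Chanpuriya, Musco, Sotiropoulos and Tsourakakis holds, with the same leading constant, for every attractive model that ignores node labels and has a concentrated edge count. At constant average degree, such a model has only polylogarithmically many triangles in expectation, and polylogarithmic maximum degree. A low-degree attractive model that uses node labels can be triangle dense only by memorizing which triangles go with which edges. Simple examples show that these conclusions fail if edges are merely positively correlated.

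## 1 Introduction

We study random graphs whose edges may depend on each other arbitrarily, as long as all of the dependence is positive. A graph on $[n]$ is identified with its edge set.

**Definition 1 (Attractive Graph Model).** A distribution $\mu$ on simple graphs on $[n]$ is *attractive* if, for all graphs $F$ and $H$,
$$\mu(F\cup H)\,\mu(F\cap H)\ \ge\ \mu(F)\,\mu(H). \tag{1}$$
It is *symmetric* if it is invariant under permutations of the nodes.

Condition (1) is also known as the FKG lattice condition, or MTP$_2$. For strictly positive $\mu$, it says that the probability of an edge, given the rest of the graph, increases with the rest of the graph.

Edge independent models satisfy (1) with equality. The condition survives reweighting by $\exp(\sum_H\beta_HN_H(G))$, where $N_H$ counts copies of $H$ and $\beta_H\ge0$. Here both the coefficients and the graphs $H$ may depend on $n$. Other examples are models with convex degree potentials, random cluster models with $q\ge1$, and Boltzmann machines with nonnegative couplings and any number of hidden units.

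Chanpuriya et al. [1] showed that edge independent models cannot be both diverse and triangle dense. They asked for limitations on broad classes of dependent models, and for the kind of correlation that is needed to do better. The first candidate is positive dependence:

> *Is it enough for edges to encourage each other? Can this produce sparse, diverse graphs with many triangles or heavy-tailed degrees?*

### 1.1 Impossibility Results for Attractive Models

Write $\Delta(G)$, $d(G)$ and $D(G)$ for the triangle count, average degree and maximum degree of $G$. We measure diversity as in [1]. Since a dependent model need not have a concentrated edge count, we use one further parameter.

**Definition 2 (Volume, Overlap and Dispersion).** For independent $G,G'\sim\mu$, let
$$V=\mathbb E|G|,\qquad Ov=\frac{\mathbb E|G\cap G'|}{V},\qquad \kappa=\frac{(\mathbb E|G|^4)^{1/4}}{V}.$$

Theorem 1 of [1] states that every edge independent model has $\mathbb E\Delta(G)\le\frac{\sqrt2}{3}(Ov\cdot V)^{3/2}$. A symmetric model has $Ov=V/\binom n2$, the least possible value. The bound fails badly for general symmetric models, since one can relabel any fixed graph at random. Our main result is that it holds for attractive ones.

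**Theorem 1 (Main Result: Expected Triangles).** *Every symmetric attractive model satisfies*
$$\mathbb E\Delta(G)\le\frac{\sqrt2}{3}\,\kappa^3\,(Ov\cdot V)^{3/2}+O\!\left((1+\kappa^2\,Ov\cdot V)^{5/4}\log^5n\right).$$

For instance, if $V=O(n)$ and $\kappa=O(1)$, then $\mathbb E\Delta(G)=O(\log^5n)$, whereas a clustered network has $\Omega(n)$ triangles. If $\kappa\to1$ and $V/n\gg\log^{10}n$, then *every* model in the class has asymptotically the Erdős–Rényi triangle count (Theorem 7). We also extend the bounds of [1] on $k$-cycles and on the clustering coefficient (Theorems 9 and 10).

These models cannot produce sparse graphs with power-law degrees either.

**Theorem 2 (Degrees).** *Consider a symmetric attractive model.*

*(a) Every node $u$ has $\mathbb E(\deg u-d(G))^2=O(\mathbb E\,d(G))$.*

*(b) For each fixed $c>0$, with probability at least $1-n^{-c}$ we have $D(G)=O((d(G)+1)\log^2n)$.*

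Without symmetry, a model can tie the three sides of a particular triangle together. Overlap does not detect this form of memorization, but the following variant does.

**Definition 3 (Anchored Overlap).** Choose a pair $e$ with probability $\Pr[e\in G]/V$. Draw two independent samples, each conditioned to contain $e$. Let $Ov_\triangle$ be the expected number of triangles on $e$ that appear in both.

**Theorem 3 (Triangles Without Symmetry).** *Consider any attractive model with $\Pr[D(G)>D]\le n^{-4}$, where $D\ge1$. Then*
$$\mathbb E\Delta(G)=O\!\left(nD^2\,(D\cdot Ov_\triangle)^{1/6}\log^{3/2}n+\log n\right).$$

So with polylogarithmic degrees, $\Omega(n)$ triangles require $Ov_\triangle\ge1/\mathrm{polylog}(n)$. Two samples that share an edge are then fairly likely to complete it to the same triangle.

### 1.2 How Far the Bounds Extend

Section 4 gives two sparse models with minimum overlap and $\Omega(n)$ triangles. One is attractive but not symmetric. The other is symmetric, and any two increasing events in it are nonnegatively correlated, but it violates (1).

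Purely negative dependence does not help. If each triangle has probability at most the product of its edge probabilities, the proof in [1] applies unchanged. Hence a symmetric model of sparse clustered graphs needs dependence of *both* signs.

### 1.3 Related Work

**Existing impossibility results.** Seshadhri et al. [2] bound the triangle density of low-rank edge independent models, and [1] replaces rank by overlap. The sequel [3] proves tight bounds of $O(n^3Ov^{3/2})$ for node independent models and $O(n^3Ov)$ for arbitrary ones. At $Ov=\Theta(1/n)$ these are $O(n^{3/2})$ and $O(n^2)$, so neither excludes sparse clustered graphs. Bu et al. [4] obtain high clustering by binding edges together.

**Exponential random graphs.** The closest precedents for Theorem 1 are due to Bhamidi, Bresler and Sly [5] and Chatterjee and Diaconis [6]. They show that dense models with finitely many fixed nonnegative interactions resemble Erdős–Rényi graphs or mixtures of them. Eldan and Gross [7] and Cook and Dembo [8] treat moderately sparse models by mean-field methods. In [8], "ferromagnetic" means that the Hamiltonian is increasing, which does not imply (1). Particular sparse Hamiltonians are analyzed in [9, 10, 11, 12]. Our results assume no form for the Hamiltonian and hold at every density.

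**Techniques.** Planting a hub is a standard way to raise subgraph counts in upper tail problems [13]. The node swapping in Lemma 5 resembles Zykov symmetrization. Conditioning to reduce covariances, as in Theorem 2(a), is familiar from correlation rounding [14].

## 2 Impossibility Results for Symmetric Attractive Models

Throughout, $n$ is sufficiently large and logarithms are natural. We write $X\lesssim Y$ for $X=O(Y)$, with constants that never depend on $\mu$. Let $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and let $x_e$ be the indicator of $e\in G$. We use two classical facts.

- **(P1)** [15] Nonnegative functions on a Boolean cube that satisfy (1) are closed under taking products, fixing coordinates, and summing out coordinates.
- **(P2)** [16] Under a distribution satisfying (1), any two increasing functions have nonnegative covariance.

For strictly positive $\mu$, the *odds* of a pair $e$ at a graph $F$ are $o_e(F)=\mu(F\cup e)/\mu(F\setminus e)$. By (1) they increase with $F$. Adding the pairs of a set $J$ disjoint from $F$ one at a time gives
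$$\prod_{e\in J}o_e(F)\ \le\ \frac{\mu(F\cup J)}{\mu(F)}\ \le\ \prod_{e\in J}o_e(F\cup J). \tag{2}$$

Suppose that we independently keep each edge of $G$ with probability $t$ and insert each non-edge with probability $\eta\le t$. Since $t(1-\eta)\ge(1-t)\eta$, (P1) shows that the result is attractive. Let $\tilde G$ be the *smoothing* of $G$, given by $t=1/2$ and $\eta=n^{-4}$. Given any other pairs, a pair lies in $\tilde G$ with probability in $[n^{-4},1/2]$. Also, given $G$, we have $\tilde G\subseteq G$ with probability at least $1-n^{-2}$.

Call an attractive model on $n$ nodes *smooth* if all its odds lie in $[n^{-5},1]$. Then $\tilde G$ is smooth, and so is its restriction to any $n'\ge n/2$ nodes.

Our starting point is that a small addition to a typical sample cannot create large odds on many pairs. Otherwise the supergraphs would have total probability greater than one.

**Lemma 4.** *Let $\mu$ be smooth, let $J$ be a set of pairs, and let $0<\theta\le1/2$. With probability at least $1-2e^{-n}$, every $H\supseteq G$ satisfies*
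$$\sum_{e\in J\setminus H}\log(1+\theta o_e(H))\le|H\cap J|\log\frac1{1-\theta}+7|H\setminus G|\log n+n.$$

*Proof.* Let $\Psi(H)=(1-\theta)^{|H\cap J|}\prod_{e\in J\setminus H}(1+\theta o_e(H))$. Delete each edge of $G\cap J$ independently with probability $\theta$. By (2), the probability of obtaining $H$ is
$$(1-\theta)^{|H\cap J|}\sum_{K\subseteq J\setminus H}\theta^{|K|}\mu(H\cup K)\ \ge\ \mu(H)\Psi(H).$$
Hence $\sum_H\mu(H)\Psi(H)\le1$. Smoothness gives $\mu(G)\le n^{5|H\setminus G|}\mu(H)$ for $G\subseteq H$, so
$$\mathbb E\sum_{H\supseteq G}n^{-7|H\setminus G|}\Psi(H)\le\sum_H\mu(H)\Psi(H)(1+n^{-2})^{|H|}\le2.$$
Apply Markov's inequality. ∎

Under symmetry, a single pair with large odds can be copied to most other pairs. Let $G^w$ be $G$ together with all pairs containing $w$.

**Lemma 5.** *Let $\mu$ be smooth and symmetric. With probability at least $1-2e^{-n}$, all distinct $u,v,w$ satisfy*
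$$o_{uv}(G)\le o_{uv}(G^w)\lesssim\frac{(D(G)+1)\log n}{n}.$$

*Proof.* Assume the event of Lemma 4, with $J$ the set of all pairs and $\theta=1/2$. Put $D=D(G)$. Odds are at most $1$, so we may assume $D+1<n/100$.

Let $B$ consist of $u,v,w$ and the neighbors of $u$ and $v$ in $G$. Let $H$ be $G$ together with all pairs meeting $B$. Then $|H|\le3(D+1)n$, so at least $n^2/4$ pairs lie outside $H$.

Take such a pair $xy$, and note that $x,y\notin B$. Let $\sigma$ exchange $u$ with $x$ and $v$ with $y$. We claim that $\sigma$ maps each edge $f$ of $G^w\setminus uv$ into $H$.

- If $f$ meets $\{x,y,w\}$, its image meets $\{u,v,w\}\subseteq B$.
- Otherwise, if $f$ meets $\{u,v\}$, its other end lies in $B$ and is fixed by $\sigma$.
- Otherwise $f$ is an edge of $G$ that is fixed by $\sigma$.

Thus $o_{xy}(H)\ge o_{xy}(\sigma(G^w\setminus uv))=o_{uv}(G^w)$. Since $\log(1+o/2)\ge o/4$ on $[0,1]$, Lemma 4 gives $n^2o_{uv}(G^w)\lesssim(D+1)n\log n$. ∎

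### 2.1 Degrees

*Proof of Theorem 2(a).* Let $\alpha,\beta,\gamma$ be the probabilities that $G$ contains, respectively, a given pair, two given adjacent pairs, and two given disjoint pairs. Put $\delta=\beta-\gamma$. For $u\ne u'$, symmetry gives
$$\mathbb E(\deg u-d(G))^2\le\tfrac12\mathbb E(\deg u-\deg u')^2=(n-2)(\alpha-\beta)+(n-2)(n-3)\delta.$$
It suffices to show $\delta\lesssim\alpha/n$, and we may assume $\delta>0$.

Take disjoint node sets $Y,R$ of size $\lfloor n/2\rfloor$, and let $m_Y,m_R$ be the numbers of edges they span. Given $Z=G[Y]$, the graph $G[R]$ is symmetric and attractive. Let $\alpha_Z,\beta_Z,\gamma_Z$ be its three parameters.

Consider a three-edge path $e,f,g$ in $R$. Given $Z$ and $x_f$, the covariance of $x_e$ and $x_g$ is nonnegative by (P1) and (P2). The law of total covariance gives
$$\gamma_Z-\alpha_Z^2\ge\frac{(\beta_Z-\alpha_Z^2)^2}{\alpha_Z(1-\alpha_Z)}.$$
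So $(\beta_Z-\alpha_Z^2)^2\le\alpha_Z(\gamma_Z-\alpha_Z^2)$, which also holds when $\alpha_Z\in\{0,1\}$. As $\gamma_Z\ge\alpha_Z^2$, we have $\delta\le\mathbb E(\beta_Z-\alpha_Z^2)$. By Cauchy–Schwarz, $\delta^2\le\alpha\,\mathbb E(\gamma_Z-\alpha_Z^2)$.

All edge covariances given $Z$ are nonnegative, and $Z$ determines $m_Y$. Hence
$$n^4\,\mathbb E(\gamma_Z-\alpha_Z^2)\lesssim\mathbb E\operatorname{Var}(m_R\mid Z)\le\mathbb E(m_R-m_Y)^2\le n^2\alpha+n^3\delta,$$
where the last step expands the square. Thus $\delta^2\lesssim\alpha^2/n^2+\alpha\delta/n$, and so $\delta\lesssim\alpha/n$. ∎

For part (b), we first rule out large star components. We then use random edge deletion to turn a high-degree node into one.

**Lemma 6.** *Let $\mu$ be symmetric, attractive and strictly positive, and let $40\log n\le k\le\sqrt n$. The probability that $|G|\le n/4$ and some component of $G$ is a star with $k$ edges is at most $2ne^{-k/10}$.*

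*Proof.* Consider a graph $F$ with $|F|\le n/4$. Number its set $I$ of isolated nodes $0,\dots,r$, so that $r+1\ge n/2$. Let $g(j)=\log\mu(F\cup S)$, where $S$ is any $j$-edge star inside $I$. This is well defined by symmetry, and it is convex in $j$ because odds increase.

Put $a_j=\binom rje^{g(j)}$. The probability in question is at most $\sum_F(r+1)a_k$. Call $F$ *heavy* if $a_k\ge e^{-k/10}\max_ja_j$.

The graph $F\cup S$ and the center of $S$ determine $F$ and $S$. So $\sum_F\sum_j(r+1)a_j\le n$, and the graphs $F$ that are not heavy contribute at most $ne^{-k/10}$.

Now let $F$ be heavy, and put $W(F)=\sum_H\mu(F\cup H)$, summed over all graphs $H$ on $I$. Let $d_i$ be the degree of $i$ in $H$, and let $b_i$ be its number of neighbors smaller than $i$. Add the stars of $H$ centered at $0,1,\dots,r$ in this order. The star at $i$ meets the union of the earlier ones in a $b_i$-edge star. So (1) gives
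$$\log\mu(F\cup H)\ge g(d_0)+\sum_{i=1}^r\big(g(d_i)-g(b_i)\big). \tag{3}$$

Let $H$ be Erdős–Rényi with edge probability $k/r$, and let $h$ be the entropy of one edge. By convexity, $\mathbb E\,g(d_i)\ge g(k)$. We also have $\binom rk\le e^{rh}$ and $\binom rb\ge(r/i)^b\binom ib$ for $b\le i$. With heaviness, these give
$$g(k)-g(b_i)\ge\log\binom i{b_i}+b_i\log\frac ri-rh-\frac k{10}.$$
Here $\mathbb E\,b_i=ik/r$. Moreover, $\mathbb E\log\binom i{b_i}$ equals $ih$ minus the entropy of $b_i$, so it is at least $ih-\log n$.

By Jensen's inequality, $\log W(F)\ge\mathbb E\log\mu(F\cup H)+\binom{r+1}2h$. Substitute (3). The multiples of $h$ sum to $rh\ge0$, so
$$\log W(F)\ge g(k)+k\sum_{i=1}^r\frac ir\log\frac ri-r\Big(\log n+\frac k{10}\Big)\ge g(k)+\frac{nk}{30}.$$
The last step uses that the sum is $(1/4+o(1))r\ge r/5$.

The graph $F\cup H$ and the set $I$ determine $F$ and $H$, so $\sum_FW(F)\le2^n$. The heavy graphs therefore contribute at most $n^{k+1}2^ne^{-nk/30}\le e^{-k/10}$. ∎

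*Proof of Theorem 2(b).* First let $\mu$ be smooth. Put $k=\lceil20(c+7)\log n\rceil$ and $\epsilon=1/100$, and let $C_1$ be a large constant depending on $c$. Fix integers $m$ and $D$ with $D\ge C_1(d+1)\log^2n$, where $d=2m/n$. Consider the graphs with $m$ edges and maximum degree $D$ that satisfy the conclusion of Lemma 5. All their odds are at most some $q\lesssim D\log n/n$.

Put $K=\epsilon D/k$. Call $v\ne u$ *busy for $u$* if it has more than $K$ neighbors other than $u$. At most $nd/K$ nodes are busy for $u$, and deleting edges at $u$ does not change which ones they are.

*Case 1: some node $u$ has at least $j=\lceil\epsilon D\rceil$ busy neighbors.* Delete $j$ of the edges from $u$ to these neighbors and apply (2). The total probability of such graphs is at most
$$n\binom{\lfloor nd/K\rfloor}{j}q^j\le n\Big(\frac{e\,nd\,q}{Kj}\Big)^j\le n\Big(O\Big(\frac{dk\log n}{D}\Big)\Big)^j\le n2^{-j}.$$

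*Case 2: every node has fewer than $\epsilon D$ busy neighbors.* Let $u$ have degree $D$. Keep each edge independently with probability $t=k/D\le\epsilon$. Each probability below is conditional on the preceding events.

- Exactly $k$ edges at $u$ survive with probability at least $1/n$, since $k$ is the binomial mode.
- None of them leads to a busy node with probability at least $(1-2\epsilon)^k\ge e^{-3\epsilon k}$.
- All other edges at these $k$ neighbors disappear with probability at least $(1-t)^{kK}\ge e^{-2\epsilon k}$.
- At most $n/4$ edges survive with probability at least $1/2$, since their expected number is at most $k+tm=o(n)$.

So the thinned graph satisfies the event of Lemma 6 with probability at least $e^{-k/20}/(2n)$. That lemma applies to the thinned model. Hence Case 2 has probability at most $4n^2e^{-k/20}$.

Sum over the at most $n^3$ choices of $(m,D)$, and add the failure probability in Lemma 5. This gives $\Pr[D(G)\ge C_1(d(G)+1)\log^2n]\le n^{-c}/3$.

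For general $\mu$, given $G$, with probability at least $1/3$ we have both $\tilde G\subseteq G$ and $D(\tilde G)\ge D(G)/2$. The claim follows with the constant $2C_1$. ∎

### 2.2 Triangles

We now prove the main theorem. The idea is to join a node $w$ to half of the graph. By Lemma 4, this barely raises the average odds within that half. By Theorem 2, the true neighbors of $w$ are spread evenly enough for that average to be the relevant one.

**Theorem 1 (restated in terms of degrees).** *For a symmetric attractive model, put $d_*=\|d(G)\|_4$ and $\lambda=d_*+1$. Then*
$$\mathbb E\Delta(G)\le\frac{d_*^3}{6}+O(\lambda^{5/2}\log^5n).$$

This implies the earlier form, because $Ov\cdot V=V^2/\binom n2$ gives $d_*\le\kappa\sqrt{2\,Ov\cdot V}$.

*Proof.* We have $\mathbb E\Delta(G)\le8\,\mathbb E\Delta(\tilde G)$ and $\|d(\tilde G)\|_4\le d_*/2+O(1)$. It therefore suffices to treat a smoothing, which we again call $G$.

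Split the nodes into $Y$ and $X$ with $|Y|=s=\lfloor n/2\rfloor$, and fix $w\in X$. For $u,v\in Y$, define
$$Z=G[Y],\quad\rho=\frac{|Z|}{\binom s2},\quad p=\frac{|G|}{\binom n2},\quad\pi_u=\mathbb E[x_{wu}\mid Z],\quad\pi_{uv}=\mathbb E[x_{wu}x_{wv}\mid Z].$$
Note that $\rho\le5p$, so $\|n\rho\|_4\lesssim\lambda$. Write $\deg_Su$ for the number of neighbors of $u$ in $S$.

*Step 1: the neighbors of $w$ are evenly spread.* Fix a set $S\not\ni u$ with $|S|\ge n/3$. Given $\deg u$, the variable $\deg_Su$ is hypergeometric, with variance at most $\deg u$. Together with Theorem 2(a), this gives
$$\Big\|\frac{\deg_Su}{|S|}-p\Big\|_2\lesssim\frac{\sqrt\lambda}{n}. \tag{4}$$
Averaging (4) over $u\in Y$ with $S=Y\setminus u$ yields $\|\rho-p\|_2\lesssim\sqrt\lambda/n$. By symmetry, $\pi_u=\mathbb E[\deg_Xu\mid Z]/|X|$. Therefore
$$a=\sum_{u\in Y}|\pi_u-\rho|\qquad\text{and}\qquad b=|\deg_Yw-s\rho|$$
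satisfy $\|a\|_2,\|b\|_2\lesssim\sqrt\lambda$. Also $a\le\mathbb E[D(G)\mid Z]+s\rho$ and $b\le D(G)+s\rho$. So Theorem 2(b) gives $\|a\|_4,\|b\|_4\lesssim\lambda\log^2n$.

Let $R=\sum_{uv\subseteq Y}\max(\pi_{uv}-\rho^2,0)$. The covariances $\pi_{uv}-\pi_u\pi_v$ are nonnegative, and their sum is at most $\operatorname{Var}(\deg_Yw\mid Z)\le\mathbb E[b^2\mid Z]$. Furthermore, $\sum_{uv}|\pi_u\pi_v-\rho^2|\le a^2+as\rho$. Hölder's inequality with exponents $4,4,2$ now gives
$$\mathbb E[(n\rho+1)R]\le\mathbb E[(n\rho+1)(b^2+a^2+as\rho)]\lesssim\lambda^{5/2}\log^2n. \tag{5}$$

*Step 2: the odds of closing a wedge.* The model $G[Y\cup\{w\}]$ is smooth and symmetric. Let $o^*_{uv}$ be the odds of $uv$ in this model, at the graph formed by $Z$ and all edges from $w$ to $Y$. Apply Lemma 5 and Theorem 2(b) to this model. Also apply Lemma 4, with $J$ the pairs in $Y$ and $\theta=1/(2\sqrt\lambda)$. With probability $1-O(n^{-10})$, we obtain
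$$\max_{uv}o^*_{uv}\lesssim\frac{(n\rho+1)\log^3n}{n},\qquad\sum_{uv\notin Z}o^*_{uv}\le(1+6\theta)|Z|+O\Big(\frac{n\log n}{\theta}\Big). \tag{6}$$
The second bound uses $\log(1+\theta o)\ge\theta(1-\theta)o$ and $\log\frac1{1-\theta}\le\frac\theta{1-\theta}$.

*Step 3: counting.* In the restricted model, the probability of a graph containing $uv$ is the probability of the same graph without $uv$, times the odds of $uv$. These odds are at most $o^*_{uv}$. So if $\tau$ is the probability of any given triangle,
$$\binom s2\tau\le\mathbb E\sum_{uv\notin Z}\pi_{uv}o^*_{uv}\le\mathbb E\Big[\rho^2\sum_{uv\notin Z}o^*_{uv}+R\max_{uv}o^*_{uv}\Big].$$
Multiply by $\binom n3/\binom s2=O(n)$ and use (5) and (6). The event that (6) fails contributes $o(1)$, since $o^*_{uv}\le1$. We get
$$\mathbb E\Delta(G)\le\binom n3\mathbb E\rho^3+O(\lambda^{5/2}\log^5n).$$
Finally, $|\mathbb E\rho^3-\mathbb Ep^3|\lesssim\|\rho-p\|_2\|p\|_4^2\lesssim\lambda^{5/2}/n^3$, and $\binom n3\mathbb Ep^3\le\mathbb E\,d(G)^3/6\le d_*^3/6$. ∎

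When $\kappa\to1$, the leading term is matched from below by every model in the class.

**Theorem 7 (Tightness of the Triangle Bound).** *Every symmetric attractive model has*
$$\mathbb E\Delta(G)\ge(1-O(1/n))\,\frac{\sqrt2}{3}(Ov\cdot V)^{3/2}.$$

*Proof.* Each pair is present with probability $Ov$, and $V=Ov\binom n2$. By (P2), $\mathbb E\Delta(G)\ge\binom n3Ov^3$. ∎

### 2.3 Cycles and Other Subgraphs

For other subgraphs, we allow a logarithmic loss and use only the bound on the largest odds.

**Lemma 8.** *Fix integers $0\le j\le\ell$. For a symmetric attractive model and any set $J$ of $\ell$ pairs,*
$$\mathbb E\,\frac{\mathbf 1[J\subseteq G]}{(d(G)+1)^j}\lesssim\Big(\frac{\log^3n}{n}\Big)^{\ell}\,\mathbb E(d(G)+1)^{\ell-j}.$$

*Proof.* First let $\mu$ be smooth. By Lemma 5 and Theorem 2(b), outside an event of probability $O(n^{-\ell})$, all odds at $G$ are $O((d(G)+1)\log^3n/n)$. For such $G\supseteq J$, use (2) to bound $\mu(G)$ in terms of $\mu(G\setminus J)$. Then sum over $G$, noting that $d(G)\le d(G\setminus J)+1$.

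For general $\mu$, given $G\supseteq J$, we have $J\subseteq\tilde G\subseteq G$ with probability at least $2^{-\ell-1}$. So smoothing reduces the left side by at most a constant factor. It increases the right side by at most a constant factor, because the number of inserted edges has bounded moments. ∎

**Theorem 9 (Expected Subgraph Counts).** *Fix a graph $H$ with $k$ nodes and $\ell$ edges. Every symmetric attractive model has*
$$\mathbb EN_H(G)\lesssim n^{k-\ell}\log^{3\ell}n\cdot\mathbb E(d(G)+1)^\ell.$$
*In particular, if $V\ge n$ and $\mathbb E|G|^k=O(V^k)$, the expected number of $k$-cycles is $O((Ov\cdot V)^{k/2}\log^{3k}n)$.*

*Proof.* Apply Lemma 8 with $j=0$ to each of the at most $n^k$ possible copies. For cycles, use $\ell=k$ and $\mathbb E\,d(G)\le\sqrt{2\,Ov\cdot V}$. ∎

Erdős–Rényi graphs of average degree at least $1$ match this bound up to the logarithmic factor.

### 2.4 Clustering Coefficient

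Let $C(G)=3\Delta(G)/\sum_u\binom{\deg u}2$ be the fraction of wedges that are closed.

**Theorem 10 (Expected Clustering).** *Every symmetric attractive model has*
$$\mathbb E\big[C(G)\,\mathbf 1[d(G)\ge2]\big]\lesssim(Ov+1/n)\log^9n.$$

*Proof.* When $d(G)\ge2$, convexity gives $\sum_u\binom{\deg u}2\gtrsim n(d(G)+1)^2$. Apply Lemma 8 with $\ell=3$ and $j=2$ to each possible triangle, and use $\mathbb E\,d(G)=(n-1)\,Ov$. ∎

## 3 Impossibility Results Without Symmetry

Without symmetry we cannot copy one pair to another. Instead we observe so few pairs that a triangle is usually the only thing seen. By (P1), the observed pairs still form an attractive model.

Assume the hypotheses of Theorem 3. Write $p_e=\Pr[e\in G]$, and write $\tau_t=\Pr[t\subseteq G]$ for a possible triangle $t$. Omitting pairs with $p_e=0$, we have
$$V\cdot Ov_\triangle=\sum_e\sum_{t\ni e}\frac{\tau_t^2}{p_e}. \tag{7}$$
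Also put $\omega_{w,uv}=\Pr[wu,wv\in G]+2n^{-4}$.

**Lemma 11.** *Let $A$ be a set of nodes, and let $w\notin A$. Let $S$ be the star from $w$ to $A$, let $M$ be a set of pairs in $A$, and put $J=S\cup M$. Then*
$$\sum_{uv\in M}\frac{\Pr[G\cap J=\{wu,wv,uv\}]}{\omega_{w,uv}}\lesssim|A|\,(D+\log n).$$

*Proof.* Assume $A\ne\emptyset$. Let $\nu$ be the law of $\tilde G\cap J$, and take odds with respect to $\nu$. We have
$$\nu(\{wu,wv,uv\})\ge\tfrac1{16}\Pr[G\cap J=\{wu,wv,uv\}],\qquad\nu(\{wu,wv\})\le\omega_{w,uv}.$$
So each summand is at most $16\,o_{uv}(S)$. By (2),
$$1\ge\nu(S)\prod_{uv\in M}(1+o_{uv}(S)),\qquad\nu(S)\ge n^{-4|A|}\nu(\emptyset).$$
By Jensen's inequality, $\nu(\emptyset)\ge\frac12\mathbb E\,2^{-|G\cap J|}\ge2^{-1-(D+1)|A|}$. Take logarithms and use $o_{uv}(S)\le1$. ∎

*Proof of Theorem 3.* Put $y=D\cdot Ov_\triangle$. Since $\mathbb E\Delta(G)\lesssim nD^2$, we may assume $0<y<1$. Set $\gamma=y^{5/6}/D^2$ and $L=y^{-1/3}$, so that $L\ge1$ and $L\gamma\le1$.

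*Step 1: reduction to one class of triangles.* By (7), triangles with $\tau_t>\gamma p_e$ for some side $e$ contribute at most $V\cdot Ov_\triangle/\gamma\lesssim nD^2y^{1/6}$. Triangles with $\tau_t<n^{-3}$ contribute at most $1$.

Write each remaining triangle as $t=(w;uv)$, where $uv$ is a side of least probability, and call $w$ its apex. The ratio $\tau_t/(p_{wu}p_{wv})$ lies in $[n^{-3},n^3]$. Split the triangles into $O(\log n)$ classes, on each of which this ratio lies in an interval $[\chi,2\chi)$. It suffices to show, for each class $\mathcal T$, that
$$\sum_{t\in\mathcal T}\tau_t\lesssim nD^2y^{1/6}\sqrt{\log n}+1. \tag{8}$$

*Step 2: sampling.* Put $r_{wu}=L\chi p_{wu}$ if $u$ lies in a triangle of $\mathcal T$ with apex $w\ne u$, and put $r_{wu}=0$ otherwise. For $t=(w;uv)\in\mathcal T$,
$$r_{wu}\le\frac{L\tau_t}{p_{wv}}\le\frac{L\tau_t}{p_{uv}}\le L\gamma,\qquad r_{wu}r_{wv}\ge\frac{L^2\chi\tau_t}{2}. \tag{9}$$
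Independently of $G$, form $A_w$ by including each $u$ independently with probability $r_{wu}$. Let $J_w$ consist of the star from $w$ to $A_w$ and the pairs $uv\subseteq A_w$ with $(w;uv)\in\mathcal T$. Define
$$\bar\tau_t=\Pr[G\cap J_w=t\mid u,v\in A_w]\le\tau_t,\qquad\omega_t=\omega_{w,uv}.$$

Apply Lemma 11, average over $A_w$, and sum over $w$. Since $\sum_{w,u}r_{wu}\le2L\chi V$, (9) gives
$$\sum_{t\in\mathcal T}\frac{\tau_t\bar\tau_t}{\omega_t}\lesssim\frac{V(D+\log n)}{L}\lesssim\frac{nD^2\log n}{L}.$$
Counting wedges gives $\sum_t\omega_t\lesssim nD^2$. By Cauchy–Schwarz,
$$\sum_{t\in\mathcal T}\bar\tau_t\lesssim nD^2\sqrt{\frac{\log n}{L}}=nD^2y^{1/6}\sqrt{\log n}. \tag{10}$$

*Step 3: other edges are rarely seen.* The difference $\tau_t-\bar\tau_t$ is the probability, given $u,v\in A_w$, that $G\cap J_w$ contains $t$ and at least one further edge. Graphs with $D(G)>D$ contribute at most $1$ to the sum of these differences. So fix $G$ with $D(G)\le D$.

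A triangle $t\subseteq G$ touches at most $3D$ further edges. Each lies in $J_w$ with probability at most $L\gamma$. Summed over $t$, these edges contribute $O(nD^3L\gamma)$.

An edge $u'v'\in G$ disjoint from $t$ can lie in $J_w$ only if $t'=(w;u'v')\in\mathcal T$. It then does so with probability $r_{wu'}r_{wv'}$. For fixed $u'v'$, summing over such $w$ and using (9) gives
$$\sum_wr_{wu'}r_{wv'}\le L^2\gamma\sum_w\frac{\tau_{t'}}{p_{u'v'}}\le L^2\gamma(D+1).$$
The last step holds because $\sum_w\tau_{t'}\le Dp_{u'v'}+n\cdot n^{-4}$ and $p_{u'v'}\ge n^{-3}$. Each $w$ is the apex of at most $D^2$ triangles of $G$, and $|G|\le nD$. So these edges contribute $O(nD^4L^2\gamma)$.

Hence $\sum_t(\tau_t-\bar\tau_t)\lesssim nD^4L^2\gamma+1=nD^2y^{1/6}+1$. Together with (10), this proves (8). ∎

## 4 Baseline Models Outside the Bounds

Two simple models show what the hypotheses are for. The first binds edges together, in the spirit of [4]. The second is a standard clustered random graph [17].

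**Theorem 12 (Necessity of the Hypotheses).** *There are two models, each with $V\sim n/2$, $Ov\sim1/n$, $\kappa\to1$ and $\mathbb E\Delta(G)\ge(1-o(1))n/6$, and each with $D(G)=O(\log n)$ with probability at least $1-n^{-4}$, such that:*

*(a) the first is attractive;*

*(b) the second is symmetric, has $Ov_\triangle=O(1/n)$, and gives nonnegative covariance to any two increasing functions.*

*Proof.* (a) For $n\equiv1,3\pmod6$, partition the pairs into triangles using a Steiner triple system. Include each of these triangles independently with probability $1/n$. If $F$ and $H$ are both unions of these triangles, then (1) is an equality. Otherwise its right side is zero.

(b) Choose each of the $\binom n3$ triangles independently with probability $n^{-2}$, and take the union. The graph is an increasing function of independent bits, so (P2) for those bits gives the covariance claim. We have $p_e\sim1/n$ and $\tau_t\le n^{-2}+p_e^3$. Thus (7) gives $Ov_\triangle=O(1/n)$.

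In both models, every pair has probability $\sim1/n$, and the number of chosen triangles is binomial with mean $\sim n/6$. The edge count is at most three times this number. Each degree is at most twice a binomial variable of mean below $1$. The remaining claims follow. ∎

Some dependence on $\kappa$ is needed as well. The model that returns the complete graph with probability $\epsilon$, and the empty graph otherwise, is symmetric and attractive. It has $\mathbb E\Delta(G)=\Theta(\epsilon n^3)$, while $(Ov\cdot V)^{3/2}=\Theta(\epsilon^3n^3)$.

## 5 Conclusion

The limitations of edge independence persist when edges are allowed to encourage one another. With symmetry, the triangle bound of [1] keeps its leading constant, and heavy-tailed degrees are excluded too. Without symmetry, a low-degree model can have many triangles only by tying edges to particular triangles. To avoid these outcomes, a model must sometimes let one edge lower the odds of another.

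We do not know whether the logarithmic factors can be removed, or what the best exponent is in Theorem 3. It would also be useful to quantify how much negative dependence a realistic model needs.
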